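\documentclass[a4paper,11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\imp}{\twoheadrightarrow}

\title{On forbidden patterns and improvement cycles\\ in two-player games: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Le Roux proved that improvement terminates in every finite two-player game that has strict-weak-order preferences and avoids three $2\times 2$ patterns. His proof classifies $2\times 2$ subgames into eight types and then works through nine cases. This article gives a proof that needs neither the classification nor the cases, and that inspects three rectangles only. It covers the general form of the theorem, where the preferences are merely transitive and pseudo-transitive, and it shows that one of the patterns need only be excluded for one player.

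The same three rectangles yield, in a few lines, the known characterisation of the two-player game structures that have no improvement cycle under any acyclic preferences.
\end{abstract}

\noindent\textbf{Keywords:} finite improvement property, forbidden patterns, totally tight game forms.

\section{Introduction}

One way for players to look for a Nash equilibrium is to change their strategies one at a time, for as long as somebody gains by doing so. Monderer and Shapley~\cite{MS96} say that a game has the finite improvement property (FIP) if this process always stops. For finite two-player games, Le Roux~\cite{LR14} gave a sufficient condition for the FIP that can be read off the $2\times 2$ subgames. The two definitions below recall his setting.

\begin{definition}[Structures, games, and preferences]
A two-player \emph{game structure} is a map $v:S_a\times S_b\to O$. The non-empty sets $S_a$ and $S_b$ contain the \emph{rows}, chosen by Player $a$, and the \emph{columns}, chosen by Player $b$. The elements of $S_a\times S_b$ are \emph{profiles} and those of $O$ are \emph{outcomes}. A \emph{game} is a structure with two binary relations $\prec_a$ and $\prec_b$ on $O$, the \emph{preferences}. Restricting it to non-empty sets of rows and columns gives a \emph{subgame}.

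For $P\in\{a,b\}$, let $x\preceq_P y$ abbreviate $\neg(y\prec_P x)$. Profiles are compared through their outcomes. The preference $\prec_P$ is
\begin{itemize}
\item \emph{acyclic} if there is no chain $x_1\prec_P\dots\prec_P x_n\prec_P x_1$ with $n\geq 1$,
\item \emph{pseudo-transitive} if each of $x\prec_P y\preceq_P z$ and $x\preceq_P y\prec_P z$ implies $x\prec_P z$,
\item a \emph{strict weak order} if it is acyclic, transitive, and pseudo-transitive.
\end{itemize}
\end{definition}

Strict linear orders are strict weak orders, and so are the preferences given by real payoffs.

\begin{definition}[Improvement and rectangles]
Let us write $s\imp_a s'$ if the profiles $s$ and $s'$ share a column and $s\prec_a s'$, and $s\imp_b s'$ if they share a row and $s\prec_b s'$. These are the improvement \emph{steps} of $a$ and of $b$. An \emph{improvement cycle} is a non-empty closed walk of steps. A \emph{Nash equilibrium} (NE) is a profile from which no step starts.

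A \emph{rectangle} consists of the four profiles on two distinct rows and two distinct columns. Its corners are always listed in cyclic order. It is \emph{forbidden} if every two adjacent corners have different outcomes.
\end{definition}

Section~\ref{sect:main} reproves the two central results of~\cite{LR14}. The first one~\cite[Theorem~7 and Corollary~8]{LR14} is about finite games with transitive and pseudo-transitive preferences that avoid three patterns: there, a player whose preference is acyclic can improve only finitely often. This is Corollary~\ref{cor:finite} below. The second one~\cite[Theorem~11]{LR14} says that a structure is free of improvement cycles under all acyclic preferences iff none of its rectangles is forbidden. This is Theorem~\ref{thm:structures} below. Section~\ref{sect:eps} then recovers the extension to $\epsilon$-improvement in compact games with continuous payoffs. No earlier result is used in the proofs.

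Three remarks relate this article to earlier work. First, $2\times 2$ criteria go back to Shapley~\cite{Shapley64}, who showed that a matrix has a saddle point whenever all its $2\times 2$ submatrices do. The structures without forbidden rectangles are also known as \emph{totally tight} game forms, and their acyclicity predates~\cite{LR14}. Boros, Gurvich, Makino, and Papp~\cite{BGMP10} derive it from a recursive description of all such forms. Kukushkin~\cite{Kuk07} also proved it, by studying a shortest cycle; his note is cited from memory, and no line-by-line comparison with it is claimed. These works are about structures. They do not cover the pattern condition, which requires no outcome to be repeated, and for which the only earlier proof known to us is that of~\cite{LR14}.

Second, that proof introduces five auxiliary patterns besides the three forbidden ones. A case tree with ten leaves shows that the eight patterns cover all rectangles with two consecutive steps. Nine further cases show that a player's outcomes get worse along any five steps of a shortest cycle~\cite[Observation~1 and Lemma~6]{LR14}. The present proof owes to Le Roux the shortest cycle, the five steps, and the rectangle that gives the final contradiction, which appears in his last case.

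Third, the simplification comes from merging two of the forbidden patterns into one rule that bounds the fourth corner of a rectangle (Observation~\ref{obs:corner}), and from applying this rule where one player reaches her best outcome on the cycle. At that place every relevant comparison is forced, so the auxiliary patterns and both case analyses disappear. No description of the totally tight forms is needed either.

\section{Forbidden patterns and improvement cycles}\label{sect:main}

Definition~\ref{def:patterns} below puts into formulas the three forbidden diagrams of~\cite[Definition~4]{LR14}. For the third one it also records which player loses.

\begin{definition}[Forbidden patterns]\label{def:patterns}
Let $\{P,Q\}=\{a,b\}$ and let $x,y,z,w$ be a rectangle with $x\imp_P y\imp_Q z$. It is
\begin{itemize}
\item an \emph{elementary cycle} (EC) if $z\imp_P w\imp_Q x$,
\item a \emph{Pareto-useful bypass} (PUB) if $z\imp_P w$ and $x\prec_P w$ and $x\preceq_Q w$,
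\item a \emph{Pareto-useless confluence} (PUC) \emph{at the expense of $Q$} if $x\imp_Q w\imp_P z$ and $z\prec_Q x$.
\end{itemize}
These are the \emph{forbidden patterns}.
\end{definition}

Observation~\ref{obs:corner} below is all that will be used about EC and PUB. It compares the fourth corner with the two ends of a two-step path: the first mover does not find it better than both, and the second mover does not find it worse than both.

\begin{observation}\label{obs:corner}
In a game without EC and PUB, let $x,y,z,w$ be a rectangle with $x\imp_P y\imp_Q z$, where $\{P,Q\}=\{a,b\}$. Then
\[
(w\preceq_P x\ \text{ or }\ w\preceq_P z)\qquad\text{and}\qquad(x\preceq_Q w\ \text{ or }\ z\preceq_Q w).
\]
\end{observation}

\begin{proof}
If $x\prec_P w$ and $z\prec_P w$, the rectangle is an EC when $w\prec_Q x$, and a PUB otherwise. This proves the first claim. If $w\prec_Q x$ and $w\prec_Q z$, the path $w\imp_Q x\imp_P y$ and its fourth corner $z$ violate the first claim.
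\end{proof}

Lemma~\ref{lem:place} below selects the place on a cycle where the observation will be applied. Its notation is displayed here, with $a$ moving vertically and $b$ horizontally. Rows or columns that are not adjacent in the picture may coincide.
\[
\begin{array}{ccccccc}
s_0 & \longrightarrow & s_1        &                 & r          &                 &     \\
    &                 & \downarrow &                 &            &                 &     \\
    &                 & s_2        & \longrightarrow & s_3        &                 &     \\
    &                 &            &                 & \downarrow &                 &     \\
    &                 & t          &                 & s_4        & \longrightarrow & s_5
\end{array}
\]

\begin{lemma}\label{lem:place}
Let $\prec_a$ be a strict weak order, let $\prec_b$ be transitive, and let some improvement cycle contain a step of $a$. Then there is a path $s_0\imp_b s_1\imp_a s_2\imp_b s_3\imp_a s_4\imp_b s_5$, with $s_i\neq s_{i+1}$ throughout, such that
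\begin{enumerate}
\item[(i)] $s_1\prec_a s_4$,
\item[(ii)] neither $s_0\imp_b r\imp_a s_4$ nor $s_1\imp_a t\imp_b s_5$ holds,
\end{enumerate}
where $r$ has the row of $s_1$ and the column of $s_4$, and $t$ has the row of $s_4$ and the column of $s_1$.
\end{lemma}

\begin{proof}
Let us take a shortest cycle containing a step of $a$. Each step changes the profile, since $a$ has no loop and a loop of $b$ could be deleted. The players alternate, since consecutive steps of one player could be merged. Player $a$ must move twice to return to her row, so the length is at least four.

Among the profiles of the cycle that are entered by a step of $a$, let $s_4$ be $\prec_a$-maximal. The four steps before $s_4$ and the step after it, read cyclically, form the path. Then $s_1\prec_a s_2\preceq_a s_4$, which gives (i). Either path in (ii) would replace four steps of the cycle with two, one of them by $a$, against minimality.
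\end{proof}

Theorem~\ref{thm:patterns} below is the main statement. It holds for finite and infinite games alike.

\begin{theorem}\label{thm:patterns}
Let a two-player game have transitive and pseudo-transitive preferences, no EC, no PUB, and no PUC at the expense of $b$. If $\prec_a$ is acyclic, no improvement cycle contains a step of $a$.
\end{theorem}

\begin{proof}
Otherwise let $s_0,\dots,s_5,r,t$ be given by Lemma~\ref{lem:place}. Observation~\ref{obs:corner}, applied to the rectangles $s_1,s_2,s_3,r$ and $s_2,s_3,s_4,t$, gives
\begin{align}
(r\preceq_a s_1\ \text{ or }\ r\preceq_a s_3)\qquad&\text{and}\qquad(s_2\preceq_a t\ \text{ or }\ s_4\preceq_a t),\label{eq:a}\\
(s_1\preceq_b r\ \text{ or }\ s_3\preceq_b r)\qquad&\text{and}\qquad(t\preceq_b s_2\ \text{ or }\ t\preceq_b s_4).\label{eq:b}
\end{align}
By (i), Player $a$ prefers $s_4$ to both $s_1$ and $s_3$, and she prefers both $s_2$ and $s_4$ to $s_1$. So \eqref{eq:a} and pseudo-transitivity yield
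\[
r\imp_a s_4\qquad\text{and}\qquad s_1\imp_a t.
\]
Now (ii) forces $r\preceq_b s_0\prec_b s_1$ and $s_4\prec_b s_5\preceq_b t$, whence
\[
r\imp_b s_1\qquad\text{and}\qquad s_4\imp_b t.
\]
This rules out $s_1\preceq_b r$ and $t\preceq_b s_4$, so \eqref{eq:b} leaves
\[
t\preceq_b s_2\prec_b s_3\preceq_b r,\qquad\text{whence}\qquad t\prec_b r.
\]
The profiles $r,s_4,t,s_1$ occupy two rows because $r\prec_a s_4$, and two columns because $s_2\neq s_3$. By the last three displays they form a PUC at the expense of $b$, a contradiction.
\end{proof}

Corollary~\ref{cor:finite} below consists of Theorem~7 and Corollary~8 of~\cite{LR14}.

\begin{corollary}\label{cor:finite}
Consider a finite two-player game without forbidden patterns, whose preferences are transitive and pseudo-transitive. A player with an acyclic preference moves finitely often in each improvement sequence. In particular, if both preferences are strict weak orders, the game has the FIP.
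\end{corollary}

\begin{proof}
By symmetry let the player be $a$. If she moved infinitely often, two of her steps would start from the same profile. This would close a cycle that Theorem~\ref{thm:patterns} excludes.
\end{proof}

For two strict weak orders, Theorem~\ref{thm:patterns} gives slightly more. Since $b$ cannot cycle alone, a finite game without EC and PUB has the FIP as soon as no PUC is at the expense of $b$, and likewise for $a$.\footnote{The fifth example after Corollary~8 in~\cite{LR14} may seem to contradict this: it has a cycle, and its only forbidden pattern is said to be a PUC in which $b$ alone loses. However, it also contains the PUB $(a_1,b_3)\imp_a(a_4,b_3)\imp_b(a_4,b_1)\imp_a(a_1,b_1)$, with payoffs $(0,0)$, $(1,1)$, $(1,2)$, $(2,0)$.}

Theorem~\ref{thm:structures} below is the characterisation of~\cite[Theorem~11]{LR14}; see also~\cite{BGMP10,Kuk07}. Its proof visits the same three rectangles. It relies on Lemma~\ref{lem:place} only, and does not mention patterns. In a \emph{win-lose} game each outcome is won by exactly one player, and each player prefers the outcomes that she wins to the others.

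\begin{theorem}\label{thm:structures}
For a two-player game structure, finite or not, these assertions are equivalent.
\begin{enumerate}
\item\label{it:rect} No rectangle is forbidden.
\item\label{it:four} No pair of acyclic (resp.\ win-lose) preferences creates an improvement cycle of length four.
\item\label{it:all} No pair of acyclic preferences creates an improvement cycle.
\item\label{it:ne} Under every pair of acyclic preferences, every finite subgame has an NE.
\end{enumerate}
\end{theorem}

\begin{proof}
For \ref{it:rect}$\Rightarrow$\ref{it:all}, suppose that there is a cycle. Let us keep only the rows and columns that it visits, extend both preferences to linear orders on the finitely many remaining outcomes, and apply Lemma~\ref{lem:place}. Every step changes the outcome, so Assertion~\ref{it:rect} gives
\[
v(r)\in\{v(s_1),v(s_3)\}\qquad\text{and}\qquad v(t)\in\{v(s_2),v(s_4)\}.
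\]
By (i) it follows that $r\imp_a s_4$ and $s_1\imp_a t$. By (ii), then, $v(r)\neq v(s_1)$ and $v(t)\neq v(s_4)$. So $r,s_4,t,s_1$ is a forbidden rectangle, a contradiction.

The implication \ref{it:all}$\Rightarrow$\ref{it:four} is immediate, and \ref{it:all}$\Rightarrow$\ref{it:ne} holds because a finite acyclic digraph has a sink. Finally, let $x,y,z,w$ be a forbidden rectangle, with $x$ and $y$ in the same column. Let $a$ win the outcomes $v(y)$ and $v(w)$, and let $b$ win all the others, which include $v(x)$ and $v(z)$. These preferences are acyclic, and $x\imp_a y\imp_b z\imp_a w\imp_b x$. Hence both versions of Assertion~\ref{it:four} fail, and so does Assertion~\ref{it:ne}.
\end{proof}

The word ``finite'' in Assertion~\ref{it:ne} is left implicit in~\cite{LR14}. It is redundant for finite structures and necessary for infinite ones, as shown by a single column where $a$ has payoffs $0,1,2,\dots$ For a finite structure, Assertion~\ref{it:rect} can be tested in time quadratic in the number of profiles, since two opposite corners determine a rectangle.

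\subsection{$\epsilon$-improvement in compact games}\label{sect:eps}

In a game with real payoffs, an \emph{$\epsilon$-improvement} is a step by which the mover gains more than $\epsilon$, and an \emph{$\epsilon$-NE} is a profile from which no such step starts. Proposition~\ref{prop:eps} below is~\cite[Proposition~1]{LR14}. As Theorem~\ref{thm:patterns} applies to infinite games, no auxiliary finite game has to be built.

\begin{proposition}\label{prop:eps}
Let $S_a$ and $S_b$ be compact, let $v:S_a\times S_b\to\mathbb{R}^2$ be continuous, and let the game with these payoffs have no forbidden pattern. For each $\epsilon>0$, every sequence of $\epsilon$-improvements is finite, so every maximal one ends in an $\epsilon$-NE.
\end{proposition}

\begin{proof}
Suppose that some sequence is infinite. The payoffs are bounded, so both players move infinitely often. Merging consecutive steps of the same player, and dropping the first step if needed, gives an infinite sequence of $\epsilon$-improvements
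\[
(p_0,q_0)\imp_b(p_0,q_1)\imp_a(p_1,q_1)\imp_b(p_1,q_2)\imp_a\cdots
\]
By continuity and compactness, the profiles are covered by finitely many sets $U\times V$ on each of which both payoffs vary by less than $\epsilon$. One of these sets contains $(p_i,q_i)$ and $(p_j,q_j)$ for some $i<j$, and therefore also $w:=(p_i,q_j)$. Then $w\imp_b(p_i,q_{i+1})$ and $(p_{j-1},q_j)\imp_a w$. These two steps close an improvement cycle, against Theorem~\ref{thm:patterns}.
\end{proof}

\section{Future work}

The argument leaves two questions unanswered. First, for finite games with strict weak orders and without EC and PUB, it is enough to exclude the PUCs at the expense of one fixed player. Is it enough to exclude those in which both players lose? Second, the proof is by contradiction and exhibits no quantity that increases at every step. An explicit one might give good bounds on the length of the improvement sequences in games without forbidden patterns.

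\end{document}
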